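# Model Selection for the Quantile K-NN Fused Lasso: BIC Works up to a Cauchy Scale of π/4

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile $K$-NN fused lasso of Ye and Madrid Padilla (2021) is analyzed at a theoretical value of its tuning parameter, but is run at the value that minimizes a Bayesian information criterion (BIC) counting the fused pieces. We determine when this data-driven estimator works. On every graph, and for all tails of order $o(1/t)$, it satisfies an oracle inequality. On a $K$-nearest neighbors graph this gives the minimax rate $n^{-1/d}$ up to a logarithmic factor. For the median there is a sharp transition: with Cauchy errors of scale $s$, the estimator attains this rate in mean squared error if $s<\pi/4$, and its error diverges if $s>\pi/4$. Restricting the search to tuning parameters of at least $1/K$ restores the rate however heavy the tails are. The main tool is an exact change-of-measure identity, which compares the number of pieces with the amount of overfitting in both directions.

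## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent observations with real responses, and fix $\tau\in(0,1)$. We want to estimate the vector of conditional quantiles
$$\theta_i^*=F^{-1}_{y_i|x_i}(\tau),\qquad i=1,\dots,n.$$
For a graph $G$ on $[n]=\{1,\dots,n\}$ with edge set $E$, put
$$L(\theta)=\sum_{i=1}^n\rho_\tau(y_i-\theta_i),\qquad \mathrm{TV}(\theta)=\sum_{\{i,j\}\in E}|\theta_i-\theta_j|,$$
where $\rho_\tau(t)=(\tau-1\{t\le0\})t$. The quantile fused lasso is
$$\hat\theta_\lambda\in\arg\min_{\theta\in\mathbb R^n}\ L(\theta)+\lambda\,\mathrm{TV}(\theta).\tag{1}$$
Ye and Madrid Padilla (2021) take $G$ to be the $K$-nearest neighbors ($K$-NN) graph of $d$-dimensional covariates. They show that some deterministic $\lambda$ gives the rate $n^{-1/d}$, up to logarithms, in the loss
$$\Delta_n^2(\delta)=\frac1n\sum_{i=1}^n\min\{|\delta_i|,\delta_i^2\}.$$
Their accuracy comparisons concern a different estimator, $\hat\theta_{\hat\lambda}$, where $\hat\lambda$ minimizes
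$$\mathrm{BIC}(\lambda)=\frac2\sigma L(\hat\theta_\lambda)+\nu_\lambda\log n,\qquad \sigma=\min\{\tau,1-\tau\},\tag{2}$$
and $\nu_\lambda$ is the number of connected constant pieces of $\hat\theta_\lambda$.

We ask whether this estimator keeps the rate, and whether it keeps the robustness to heavy tails that motivates (1). For bounded quantiles and densities satisfying Assumption 2 below, the answer has three parts.

1. If the tails are $o(1/t)$, minimizing (2) over all $\lambda>0$ obeys an oracle inequality on every graph. On the $K$-NN graph it attains $n^{-1/d}$ and selects at most $n^{1-1/d}$ pieces, both up to logarithms.
2. On the $K$-NN graph, minimizing (2) over $\lambda\ge1/K$ attains the rate in mean squared error, however slowly the tails decay.
3. For the median and tails $\mathbb P(|y_i|>t)\sim c/t$, the unrestricted rule attains the rate if $c<1/2$ and diverges if $c>1/2$. The standard Cauchy law has $c=2/\pi$ and falls on the divergent side.

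### 1.1 Previous Work

Koenker, Ng and Portnoy (1994) proposed tuning quantile smoothing splines by a Schwarz criterion that counts interpolated observations. Li and Zhu (2008) identified this count with the divergence of the $\ell_1$-penalized quantile fit. The work closest to ours is Gao (2021). For median regression on a chain, it shows that the number of blocks is unbiased for the degrees of freedom and proposes the same criterion (2). These papers motivate the criterion but do not bound the error of the selected fit. Lee, Noh and Park (2014) prove consistency of BIC for variable selection in quantile regression, where the candidate models can be counted.

Risk bounds for the one-dimensional quantile fused lasso are given by Madrid Padilla and Chatterjee (2020), Zhang and Chatterjee (2022), and Ghoshal and Chatterjee (2026). The least squares $K$-NN fused lasso is due to Madrid Padilla et al. (2020). All of these bounds are for deterministic tuning parameters. Chatterjee and Ghoshal (2026) describe the solution set of (1) on a general graph, including its smallest and largest elements.

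Guntuboyina et al. (2020) singled out fully data-driven tuning as an open problem for total variation denoising. Chaudhuri and Chatterjee (2022) obtained nearly optimal rates for trend filtering with a purpose-built form of cross-validation, under squared loss and sub-Gaussian errors. Bellec and Zhang (2021) study tuning by Stein's unbiased risk estimate under Gaussian errors. We know of no earlier risk bound for the minimizer of (2), even on a chain.

### 1.2 Outline of the Paper

Section 2 defines the selected estimator and explains why the usual analysis of BIC does not apply to it. Section 3 gives the identity that replaces this analysis. Section 4 contains the assumptions and the risk bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 BIC for the Quantile K-NN Fused Lasso

In the $K$-NN graph, $i$ and $j$ are adjacent when either of $x_i,x_j$ is among the $K$ nearest neighbors of the other. The definitions below apply to any simple graph.

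Problem (1) can have several solutions, so we fix one. Let $\mathcal K$ be the finite set of positive numbers $(\tau b-a)/e$ with integers $|a|,|b|\le n$ and $1\le e\le n^2$. For $\lambda\notin\mathcal K$, let $\hat\theta_\lambda$ be the coordinatewise smallest solution. By Lemma 10 it exists and is constant on each interval of $(0,\infty)\setminus\mathcal K$. We extend it to $\mathcal K$ by right-continuity, which again gives a solution of (1).

A *piece* of $\theta$ is a connected component of the graph obtained by deleting the edges with $\theta_i\ne\theta_j$. We write $\nu_\lambda$ for the number of pieces of $\hat\theta_\lambda$. This is the count of Ye and Madrid Padilla (2021) with its numerical tolerance set to zero. The criterion (2) takes finitely many values, and $\hat\lambda$ denotes any minimizer over $\lambda>0$.

### 2.1 Comparison with the Classical Argument for BIC

The usual justification of a penalty $\nu\log n$ is that there are only $n^{O(\nu)}$ models of dimension $\nu$. This is true on a chain and false on a $K$-NN graph.

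For example, take $\tau=1/2$, $\theta^*=0$, Gaussian errors and $K\gg\log n$. With high probability each cell in Lemma 14 contains observations of both signs. Then $\alpha\,\mathrm{sign}(y)$ has only two pieces. For a small constant $\alpha>0$, its loss is below $L(\theta^*)$ by an amount of order $n$, and so (2) would strongly prefer it to the truth.

Thus a small number of pieces does not prevent overfitting in general. A proof must use the fact that the candidates solve (1).

## 3 An Identity for the Degrees of Freedom

We condition on the covariates, so the $y_i$ are independent with distribution functions $F_i$ and densities $f_i$. Almost surely each piece of $\hat\theta_\lambda$ contains exactly one index with $y_i=\hat\theta_{\lambda,i}$ (Lemma 10).

Let $J$ be a bounded Borel set on which every $f_i$ is positive, and let $\eta\in\mathbb R$. Define
$$\ell_i(y,t)=\int_{\theta_i^*}^t1_J(u)\,(1\{y\le u\}-\tau)\,du,\qquad Z_i(t)=\mathbb E\,e^{\eta\ell_i(y_i,t)},\qquad h_i(y,t)=\frac{e^{\eta\ell_i(y,t)}}{Z_i(t)}.$$
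Without the factor $1_J$, the function $\ell_i$ would be the excess loss $\rho_\tau(y-t)-\rho_\tau(y-\theta_i^*)$. Next, set
$$Q_i(t)=\int_{-\infty}^th_i(y,t)f_i(y)\,dy,\qquad w_i(t)=1+\eta\,\frac{Q_i(t)\{1-Q_i(t)\}}{h_i(t,t)f_i(t)}\quad\text{for }t\in J,$$
and $w_i(t)=1$ for $t\notin J$.

**Theorem 1.** *Suppose that $w_i\ge0$ for all $i$. For every graph and every $\lambda>0$, the fit $\hat\theta=\hat\theta_\lambda$ satisfies*
$$\mathbb E\Big[\prod_{i=1}^nh_i(y_i,\hat\theta_i)\prod_{i:\,y_i=\hat\theta_i}w_i(\hat\theta_i)\Big]=1.\tag{3}$$

For a deterministic vector in place of $\hat\theta$, the first product alone has mean one. The whole effect of fitting is therefore one factor per piece. The proof builds on the decomposition by interpolated observations and residual signs that underlies the finite-sample density of regression quantiles (Koenker and Bassett, 1978).

We use (3) with both signs of $\eta$. With $\eta<0$ it shows that a fit with few pieces cannot overfit, so BIC rejects bad fits. With $\eta>0$ it shows that an accurate fit that does not overfit has few pieces, so BIC does not penalize good fits too much.

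## 4 Theoretical Analysis

The letters $c,C$ denote positive constants that may change between lines. They depend only on $\tau$ and on the constants and tail bounds in the hypotheses. We write $\mathrm{poly}(\log n)$ for a polynomial in $\log n$. Let $p$ and $p_-$ be functions, not depending on $n$, such that almost surely
$$p_-(t)\le\mathbb P(|y_i|>t\mid x_i)\le p(t)\le1\qquad\text{for all }i\text{ and }t\geq0.$$

Our benchmark is $\Gamma^*=\inf_{\lambda>0}\Gamma(\lambda)$, where, for $g\sim N(0,I_n)$,
$$\Gamma(\lambda)=\mathbb E\sup_{\delta\in\mathbb R^n}\Big\{2g^\top\delta-\|\delta\|_2^2-\lambda\big[\mathrm{TV}(\theta^*+\delta)-\mathrm{TV}(\theta^*)\big]\Big\}.$$
This is the expected gap between the least squares fused lasso objective at $\theta^*$ and its minimum, for data $\theta^*+g$. It is the bound that the basic inequality gives for the total squared error of that estimator. Letting $\lambda\to0$ shows that $\Gamma^*\le n$.

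**Assumption 2.** *There are constants $B\ge0$ and $0<\underline f\le\overline f$ such that, almost surely, $\|\theta^*\|_\infty\le B$ and $\underline f\le f_i\le\overline f$ on $[-B-2,B+2]$ for all $i$.*

This is stronger than the condition of Ye and Madrid Padilla (2021), who only bound the density from below near $\theta_i^*$. It holds for bounded signals with Gaussian, Student or Cauchy errors whose scales stay between two positive constants. The estimator does not use $B$, $\underline f$ or $\overline f$.

The next two assumptions are needed only for the $K$-NN graph.

**Assumption 3.** *The $x_i$ are i.i.d. in a metric space that is bi-Lipschitz homeomorphic to $[0,1]^d$, with $d\ge2$. There are constants $c_1,c_2,r_0>0$ such that every ball of radius $r<r_0$ has probability between $c_1r^d$ and $c_2r^d$. The graph $G$ is the $K$-NN graph, with $K/\log n\to\infty$ and $K\le\mathrm{poly}(\log n)$.*

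The conditions on the covariates follow from those of Ye and Madrid Padilla (2021).

**Assumption 4.** *$\mathrm{TV}(\theta^*)=O_{\mathbb P}\{n^{1-1/d}\mathrm{poly}(\log n)\}$.*

This is their bounded variation condition. It covers piecewise Lipschitz functions, for which $n^{-1/d}$ is the minimax rate up to logarithms.

**Theorem 5.** *Suppose that Assumption 2 holds and $tp(t)\to0$ as $t\to\infty$. Then, uniformly over graphs $G$ and over distributions satisfying these conditions,*
$$\Delta_n^2(\hat\theta_{\hat\lambda}-\theta^*)=O_{\mathbb P}\Big\{\frac{(\Gamma^*+\log n)\log n}{n}\Big\},\qquad \nu_{\hat\lambda}=O_{\mathbb P}(\Gamma^*+\log n).$$

For identically distributed errors, a finite mean implies the tail condition. The theorem turns bounds on the Gaussian quantity $\Gamma^*$ into guarantees for a fully data-driven estimator under heavy tails. Here are two examples.

**Corollary 6.** *Suppose that the conditions of Theorem 5 hold.*

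*(a) Under Assumptions 3–4,*
$$\Delta_n^2(\hat\theta_{\hat\lambda}-\theta^*)=O_{\mathbb P}\{n^{-1/d}\mathrm{poly}(\log n)\},\qquad \nu_{\hat\lambda}=O_{\mathbb P}\{n^{1-1/d}\mathrm{poly}(\log n)\}.$$

*(b) If $G$ is a chain and $\theta^*$ has $k$ pieces, each of length at least $cn/k$, then $\Delta_n^2(\hat\theta_{\hat\lambda}-\theta^*)=O_{\mathbb P}(k\log^3n/n)$.*

Theorem 5 just misses Cauchy errors. On the $K$-NN graph, heavy tails can do harm only through very small values of $\lambda$.

**Theorem 7.** *Suppose that Assumptions 2–4 hold and $p(t)\to0$. Fix $\gamma$ with $\max\{\tau,1-\tau\}<\gamma\le1$, and let $\tilde\lambda$ minimize (2) over $\lambda\ge\gamma/K$. Then*
$$\frac1n\|\hat\theta_{\tilde\lambda}-\theta^*\|_2^2=O_{\mathbb P}\{n^{-1/d}\mathrm{poly}(\log n)\}.$$

The choice $\gamma=1$ is valid for every $\tau$. The bound is on the mean squared error, which dominates $\Delta_n^2$, although no moments are assumed. Our last theorem shows when the restriction can be dropped for the median.

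**Theorem 8.** *Let $\tau=1/2$ and suppose that Assumptions 2–4 hold.*

*(a) If $\limsup_{t\to\infty}tp(t)<1/2$, then $n^{-1}\|\hat\theta_{\hat\lambda}-\theta^*\|_2^2=O_{\mathbb P}\{n^{-1/d}\mathrm{poly}(\log n)\}$.*

*(b) If $\liminf_{t\to\infty}tp_-(t)>1/2$, then $\Delta_n^2(\hat\theta_{\hat\lambda}-\theta^*)\ge c\log n$ with probability tending to one.*

Part (b) follows from a direct comparison with the interpolating fit $\hat\theta_\lambda=y$. The main work is in part (a), which shows that below the threshold none of the partially interpolating fits on the path is selected either.

**Remark 9.** Let $y_i=\theta_i^*+s\epsilon_i$ with standard Cauchy $\epsilon_i$. Then $t\,\mathbb P(|y_i|>t\mid x_i)\to2s/\pi$ uniformly in $i$, so the transition is at $s=\pi/4$. The Cauchy experiment in Scenario 1 of Ye and Madrid Padilla (2021) has $s=1$. This does not contradict their simulations, which use $K=5$ and do not list the candidate values of $\lambda$. It does show that in such a model the choice of candidates decides whether the estimator is consistent.

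## 5 Conclusion

The number of pieces is a valid measure of complexity along the quantile fused lasso path, although it is not one for general vectors on a $K$-NN graph. BIC therefore attains the nearly minimax rate, but it is less robust than the estimator it tunes. Searching only over $\lambda\ge1/K$ removes this weakness.

We have not settled the critical case $s=\pi/4$, the threshold for $\tau\ne1/2$, or whether a density condition near $\theta_i^*$ alone is enough. We make no claim that the logarithmic factors are optimal.

## Appendix A. General Lemmas

Throughout we condition on the covariates. By right-continuity, it is enough to prove statements about $\hat\theta_\lambda$ for $\lambda\notin\mathcal K$. Let $\Lambda$ be a deterministic set containing one point of each interval of $(0,\infty)\setminus\mathcal K$. Then $|\Lambda|\le10n^4$.

Put $T=B+1$, and let $\bar\theta_\lambda$ be $\hat\theta_\lambda$ with each coordinate clipped to $[-T,T]$. We write
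$$\bar\delta_\lambda=\bar\theta_\lambda-\theta^*,\qquad N_\lambda=\#\{i:|\hat\theta_{\lambda,i}|>T\},\qquad W_\lambda=L(\bar\theta_\lambda)-L(\hat\theta_\lambda).$$
Let $\hat M(\theta)=L(\theta)-L(\theta^*)$ and $M(\theta)=\mathbb E\hat M(\theta)$. Minimizing (2) is the same as minimizing
$$\mathcal C(\lambda)=\hat M(\hat\theta_\lambda)+\tfrac\sigma2\,\nu_\lambda\log n.$$
Finally, let $O_t=\{i:y_i>t\}$, let $\partial S$ be the set of edges leaving $S\subseteq[n]$, and define
$$H_{t,\lambda}(S)=\sum_{i\in S}(1\{y_i\le t\}-\tau)+\lambda|\partial S|=(1-\tau)|S|-|S\cap O_t|+\lambda|\partial S|.$$

Part (i) of the next lemma is the classical description of level sets by minimum cuts (Chambolle and Darbon, 2009).

**Lemma 10.** *Let $\lambda\notin\mathcal K$.*

*(i) Problem (1) has a smallest solution, and $S_t(\lambda)=\{i:\hat\theta_{\lambda,i}>t\}$ is the smallest minimizer of $H_{t,\lambda}$. In particular, $S_t(\lambda)$ is a function of $O_t$, and $\hat\theta_\lambda$ is constant on each interval of $(0,\infty)\setminus\mathcal K$.*

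*(ii) The vector $\bar\theta_\lambda$ minimizes $L+\lambda\mathrm{TV}$ over $[-T,T]^n$, and $W_\lambda\ge0$.*

*(iii) If the $y_i$ are distinct, then $\nu_\lambda=\#\{i:y_i=\hat\theta_{\lambda,i}\}$.*

*(iv) If $\theta=\hat\theta_\lambda(y)$ and $\mathrm{sign}(y'-\theta)=\mathrm{sign}(y-\theta)$ in $\{-1,0,1\}^n$, then $\hat\theta_\lambda(y')=\theta$.*

*Proof.* (i) The function $H_t=H_{t,\lambda}$ is submodular, so it has a smallest minimizer $S_t$. For $t<u$,
$$H_u(S_u)-H_u(S_t\cap S_u)\ge H_t(S_u)-H_t(S_t\cap S_u)\ge H_t(S_t\cup S_u)-H_t(S_t)\ge0,$$
and hence $S_u\subseteq S_t$. The family $S_t$ is right-continuous, equals $[n]$ for $t<\min_i y_i$, and is empty for $t\ge\max_i y_i$. It is therefore the family of upper level sets of a vector.

The objective in (1) at $\theta$ minus the objective at $\theta'$ equals
$$\int_{\mathbb R}\big[H_t(\{i:\theta_i>t\})-H_t(\{i:\theta'_i>t\})\big]\,dt.\tag{4}$$
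So this vector is a solution. Almost every level set of any other solution minimizes $H_t$ and thus contains $S_t$. Finally, each difference $H_{t,\lambda}(S)-H_{t,\lambda}(S')$ has constant sign on each interval of $(0,\infty)\setminus\mathcal K$.

(ii) The first claim follows from (4). The second follows from the optimality of $\hat\theta_\lambda$ and $\mathrm{TV}(\bar\theta_\lambda)\le\mathrm{TV}(\hat\theta_\lambda)$.

(iii) Suppose that a piece contains no interpolated index. The objective is then affine under small shifts of that piece, and hence constant. Shifting down gives a smaller solution, which is a contradiction. A piece cannot contain two interpolated indices because the $y_i$ are distinct.

(iv) Near $\theta$, the objectives for $y$ and $y'$ differ by a constant. By convexity $\theta$ is a solution for $y'$. If $\theta'\le\theta$ were a different solution for $y'$, then $\theta+\alpha(\theta'-\theta)$ would be a solution for $y$ for small $\alpha>0$. This contradicts the minimality of $\theta$. $\square$

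## Appendix B. Theorem 1

### B.1 Proof of Theorem 1

*Proof.* We first show that $Q_i$ is a distribution function, dropping the index $i$. Put
$$A_-(t)=\int_{-\infty}^te^{\eta\ell(y,t)}f(y)\,dy,\qquad A_+(t)=\int_t^\infty e^{\eta\ell(y,t)}f(y)\,dy.$$
We have $\ell(y,t)=\ell(y,y)+(1\{y\le t\}-\tau)\int_y^t1_J$. Hence both functions are locally absolutely continuous, and almost everywhere
$$A_-'=e^{\eta\ell(t,t)}f+\eta(1-\tau)1_JA_-,\qquad A_+'=-e^{\eta\ell(t,t)}f-\eta\tau1_JA_+.$$
Since $Z=A_-+A_+$ and $Q=A_-/Z$, this gives
$$Q'(t)=h(t,t)f(t)+\eta1_J(t)Q(t)\{1-Q(t)\}=h(t,t)w(t)f(t)\ge0.\tag{5}$$
The function $h$ is bounded, so $Q(-\infty)=0$ and $Q(\infty)=1$. Thus $Q$ is a distribution function with density (5).

Now fix a pattern $\omega\in\{-1,0,1\}^n$, and let $I=\{i:\omega_i=0\}$ and
$$Y_\omega=\{y:\mathrm{sign}(y-\hat\theta(y))=\omega\}.$$
Suppose that $y,y'\in Y_\omega$ agree on $I$. Define $y''$ by taking their common value on $I$, their maximum where $\omega_i=1$, and their minimum where $\omega_i=-1$. Lemma 10(iv) gives $\hat\theta(y)=\hat\theta(y'')=\hat\theta(y')$. So on $Y_\omega$ the fit is a function $\vartheta(y_I)$, defined on the projection $D_\omega$ of $Y_\omega$ to $\mathbb R^I$. By Lemma 10(iv) again,
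$$Y_\omega=\{y:\ y_I\in D_\omega,\ \mathrm{sign}(y_i-\vartheta_i(y_I))=\omega_i\text{ for }i\notin I\}.$$
Both $D_\omega$ and $\vartheta$ are measurable, as one sees by setting $y_i=k\omega_i$ for $i\notin I$ and letting $k\to\infty$.

Integrate out the coordinates outside $I$ and use (5) for those in $I$. The contribution of $Y_\omega$ to the left side of (3) is
$$\int_{D_\omega}\prod_{i\in I}Q_i'(v_i)\prod_{i:\,\omega_i=-1}Q_i(\vartheta_i(v))\prod_{i:\,\omega_i=1}\{1-Q_i(\vartheta_i(v))\}\,dv.$$
This is the probability of $Y_\omega$ when the observations are independent with distribution functions $Q_i$. Summing over $\omega$ gives one. $\square$

### B.2 Consequences for the Number of Pieces

**Lemma 11.** *Suppose that Assumption 2 holds. With probability at least $1-1/n$, for all $\lambda>0$,*
$$c\|\bar\delta_\lambda\|_2^2\le\hat M(\bar\theta_\lambda)+C(\nu_\lambda+\log n),\qquad N_\lambda\le C(\nu_\lambda+\log n).\tag{6}$$
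*Moreover, for each $\lambda>0$,*
$$\mathbb E\,\nu_\lambda\le C\,\mathbb E\big[\|\bar\delta_\lambda\|_2^2+|\hat M(\bar\theta_\lambda)|\big].\tag{7}$$

*Proof.* Take $J\subseteq[-T,T]$, and let $d_i(t)\le2T$ be the length of the part of $J$ between $\theta_i^*$ and $t$. As a function of $y$, $\ell_i(y,t)$ ranges in an interval of length $d_i(t)$. Hence $e^{-2T|\eta|}\le h_i\le e^{2T|\eta|}$, and Hoeffding's lemma gives
$$\log Z_i(t)\le\eta\,\mathbb E\ell_i(y_i,t)+\eta^2d_i(t)^2/8.$$
Also $\mathbb E\ell_i(y_i,t)\ge\underline f\,d_i(t)^2/2$, because $|F_i(u)-\tau|\ge\underline f|u-\theta_i^*|$ on $[-T,T]$.

Choose $\eta=-\eta_0$, where $\eta_0>0$ and $\eta_0e^{2T\eta_0}\le2\underline f$. Then $w_i\ge1/2$ and $\log Z_i\le-\eta_0\underline f\,d_i^2/4$. Apply Markov's inequality to (3) and take a union bound over $\Lambda$. With probability at least $1-1/(2n)$, for all $\lambda$,
$$\frac{\underline f}{4}\sum_id_i(\hat\theta_{\lambda,i})^2\le\sum_i\ell_i(y_i,\hat\theta_{\lambda,i})+\frac{\nu_\lambda\log2+\log(20n^5)}{\eta_0}.$$
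For $J=[-T,T]$ this is the first bound in (6).

For $J=[-T,-B]\cup[B,T]$, the sum on the left is at least $N_\lambda$. The sum on the right equals
$$\int_B^T\sum_{i\in S_t(\lambda)}(1\{y_i\le t\}-\tau)\,dt-\int_{-T}^{-B}\sum_{i\notin S_t(\lambda)}(1\{y_i\le t\}-\tau)\,dt.$$
This is nonpositive, since $H_{t,\lambda}(S_t(\lambda))$ is at most both $H_{t,\lambda}(\emptyset)$ and $H_{t,\lambda}([n])$. The second bound in (6) follows.

For (7), take $J=[-T,T]$ and $\eta=1$. On $J$ we have $\min\{F_i,1-F_i\}\ge\underline f$, so $\min\{Q_i,1-Q_i\}\ge e^{-2T}\underline f$ and $\log w_i\ge c$. Also $\log Z_i\le(\overline f/2+1/8)d_i^2$. At least $\nu_\lambda-N_\lambda$ interpolated values lie in $J$. Jensen's inequality applied to (3) therefore gives
$$\mathbb E\big[\hat M(\bar\theta_\lambda)-C\|\bar\delta_\lambda\|_2^2+c(\nu_\lambda-N_\lambda)\big]\le0.$$
Since $N_\lambda\le\|\bar\delta_\lambda\|_2^2$, this proves (7). $\square$

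On the event (6), the criterion satisfies, for all $\lambda$,
$$\mathcal C(\lambda)\ge c\|\bar\delta_\lambda\|_2^2+\big(\tfrac\sigma2\log n-C\big)\nu_\lambda-C\log n-W_\lambda.\tag{8}$$
The next lemma bounds it from above at a good tuning parameter.

**Lemma 12.** *Under Assumption 2, for every $\lambda>0$,*
$$\mathbb E\big[\mathcal C(\sqrt{2\pi}\,\lambda)\big]_+\le C\,\Gamma(\lambda)\log n.$$

*Proof.* Put $a=\sqrt{2\pi}$, $b=\underline f/4<a$, and
$$P(\delta)=\mathrm{TV}(\theta^*+\delta)-\mathrm{TV}(\theta^*),\qquad R(\delta)=b\|\delta\|_2^2+a\lambda P(\delta).$$
For $k=0,1,2$ define
$$\Xi_k=\sup_{\theta^*+\delta\in[-T,T]^n}\big\{k(M-\hat M)(\theta^*+\delta)-R(\delta)\big\}\ge0.$$

Let $\xi_i$ be independent Rademacher variables. The contraction inequality with an offset (Meir and Zhang, 2003) states that
$$\mathbb E\sup_\delta\Big\{\sum_i\xi_i\phi_i(\delta_i)-R(\delta)\Big\}\le\mathbb E\sup_\delta\{\kappa\,\xi^\top\delta-R(\delta)\}$$
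whenever the $\phi_i$ are $\kappa$-Lipschitz. Symmetrization bounds $\mathbb E\Xi_k$ by an average of such suprema with $\kappa=4$. Since $\mathbb E[g\mid\mathrm{sign}(g)]=\sqrt{2/\pi}\,\mathrm{sign}(g)$, Jensen's inequality gives
$$\mathbb E\Xi_k\le\mathbb E\sup_{\delta\in\mathbb R^n}\{2a\,g^\top\delta-R(\delta)\}.$$
Substitute $\delta=(a/b)\delta'$. Convexity and $P(0)=0$ give $P(\delta)\ge(a/b)P(\delta')$. Hence $\mathbb E\Xi_k\le(a^2/b)\Gamma(\lambda)$.

Write $\bar\theta=\bar\theta_{a\lambda}$ and $\bar\delta=\bar\delta_{a\lambda}$. By Lemma 10(ii), $-a\lambda P(\bar\delta)\ge\hat M(\bar\theta)$, so
$$\Xi_k\ge kM(\bar\theta)+(1-k)\hat M(\bar\theta)-b\|\bar\delta\|_2^2.$$
Together with $M(\bar\theta)\ge2b\|\bar\delta\|_2^2$, the three values of $k$ give
$$b\|\bar\delta\|_2^2\le\Xi_1,\qquad-\Xi_2\le\hat M(\bar\theta)\le\Xi_0+\Xi_1.$$
By (7), $\mathbb E\nu_{a\lambda}\le C\Gamma(\lambda)$. The lemma follows because $\hat M(\hat\theta_{a\lambda})\le\hat M(\bar\theta)$. $\square$

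## Appendix C. Theorem 5

### C.1 An Auxiliary Lemma

It remains to control the fitted values outside $[-T,T]$. Here and below we treat the values above $T$. For those below $-T$, replace $(y,\tau)$ by $(-y,1-\tau)$. This turns the smallest solution into the largest one, whose level sets are the largest minimizers of $H_{t,\lambda}$. Our arguments about these level sets apply to either choice.

**Lemma 13.** *Suppose that the conditions of Theorem 5 hold. Each of the following has probability tending to one.*

*(i) For fixed $\zeta>0$: $W_\lambda\le2\zeta N_\lambda\log n$ for all $\lambda$.*

*(ii) For deterministic $m\to\infty$ with $m=O(n)$: $\|\hat\theta_\lambda-\bar\theta_\lambda\|_1\le Cm\log n$ for all $\lambda$ with $N_\lambda\le m$.*

*Proof.* Condition on $O_T$. By Lemma 10(i) this fixes all the sets $S_T(\lambda)$. The variables $X_i=(y_i-T)_+$ remain independent. Since $\mathbb P(y_i>T)\ge\underline f$, their conditional tails are at most
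$$q(t)=\min\{1,p(t)/\underline f\}=o(1/t).$$
Let $\lambda_m$ be the smallest element of $\Lambda$ with $|S_T(\lambda)|\le m$. Values of $m$ with no such element can be ignored.

(i) The contribution to $W_\lambda$ of the values above $T$ is
$$W_\lambda^+=\int_T^\infty\sum_{i\in S_t(\lambda)}(\tau-1\{y_i\le t\})\,dt\le\sum_{i\in S_T(\lambda)}X_i.\tag{9}$$
For $\lambda<\mu$, adding the optimality inequalities for $S_t(\lambda)$ and $S_t(\mu)$ gives $|\partial S_t(\lambda)|\ge|\partial S_t(\mu)|$. The optimality of $S_t(\lambda)$ then shows that the integrand in (9) is at least as large at $\lambda$ as at $\mu$. So $W_\lambda^+$ is nonincreasing, and
$$W_\lambda^+\le\sum_{i\in S_T(\lambda_m)}X_i\qquad\text{whenever }|S_T(\lambda)|\le m.$$

Let $1\le m\le2n$ and $u=\zeta m\log n$. After truncating each $X_i$ at $u$, the last sum has mean at most $m\int_0^uq=o(u)$. For large $n$, Chebyshev's inequality shows that the untruncated sum exceeds $u$ with probability at most
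$$mq(u)+\frac{4m}{u^2}\int_0^u2tq(t)\,dt=o(m/u)=o(1/\log n),$$
uniformly in $m$. A union bound over the powers of two up to $2n$ gives $W_\lambda^+\le2\zeta|S_T(\lambda)|\log n$ for all $\lambda$.

(ii) From $H_{t,\lambda}(S_t(\lambda))\le0$ we get
$$(1-\tau)|S_t(\lambda)|\le|S_t(\lambda)\cap O_t|.\tag{10}$$
With probability at least $1-mq(m)\to1$, all $i\in S_T(\lambda_m)$ have $X_i\le m$. Then $S_{T+m}(\lambda_m)=\emptyset$ by (10). Each $H_{t,\lambda}(S)$ is nondecreasing in $\lambda$ and $H_{t,\lambda}(\emptyset)=0$, so $S_{T+m}(\lambda)=\emptyset$ for all $\lambda\ge\lambda_m$. For these $\lambda$, integrating (10) over $[T,T+m]$ gives
$$\sum_i(\hat\theta_{\lambda,i}-T)_+\le\frac{U_\lambda}{1-\tau},\qquad U_\lambda=\sum_{i\in S_T(\lambda)}\min\{X_i,m\}.$$
If $|S_T(\lambda)|\le m$, then $e^x\le1+2x$ on $[0,1]$ gives
$$\mathbb E\big[e^{U_\lambda/m}\mid O_T\big]\le\exp\Big(2\int_0^mq\Big)\le n$$
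for large $n$. Thus $U_\lambda>6m\log n$ has probability at most $n^{-5}$. A union bound over $\Lambda$ finishes the proof. $\square$

### C.2 Proof of Theorem 5

*Proof.* Let $R_n=\Gamma^*+\log n\le2n$. Lemma 12, applied with a $\lambda$ such that $\Gamma(\lambda)\le R_n$, gives $[\mathcal C(\hat\lambda)]_+=O_{\mathbb P}(R_n\log n)$.

Take $\zeta$ small in Lemma 13(i) and combine it with (6) and (8). With probability tending to one, for all $\lambda$,
$$\mathcal C(\lambda)\ge c\|\bar\delta_\lambda\|_2^2+\tfrac\sigma4\nu_\lambda\log n-C\log^2n.$$
Hence $\|\bar\delta_{\hat\lambda}\|_2^2=O_{\mathbb P}(R_n\log n)$ and $\nu_{\hat\lambda}=O_{\mathbb P}(R_n)$.

By (6), also $N_{\hat\lambda}=O_{\mathbb P}(R_n)$. Lemma 13(ii), with $m$ a large constant multiple of $R_n$, gives $\|\hat\theta_{\hat\lambda}-\bar\theta_{\hat\lambda}\|_1=O_{\mathbb P}(R_n\log n)$. Finally, $|\bar\delta_{\lambda,i}|\ge1$ at every clipped coordinate, so
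$$n\Delta_n^2(\hat\theta_{\hat\lambda}-\theta^*)\le\|\bar\delta_{\hat\lambda}\|_2^2+\|\hat\theta_{\hat\lambda}-\bar\theta_{\hat\lambda}\|_1.$$
None of the constants or probability bounds depends on $G$. $\square$

## Appendix D. K-NN Embeddings and Corollary 6

Part (ii) of the next lemma is a version of the grid embedding used by Madrid Padilla et al. (2020).

**Lemma 14.** *Under Assumption 3, there is a constant $c_0>0$ such that the following hold with probability tending to one.*

*(i) All degrees lie in $[K,CK]$, and $|E|\le(1-c_0)nK$.*

*(ii) The vertices split into cells indexed by a $d$-dimensional grid, each of size between $cK$ and $CK$. Any two vertices in the same cell or in neighboring cells are adjacent.*

*(iii) For $\lambda_1=C\sqrt{\log n}/K$ with $C$ large, $\Gamma(\lambda_1)\le2\lambda_1\mathrm{TV}(\theta^*)+C$.*

*Proof.* (i) Let $r=(K/n)^{1/d}$ and fix $a>0$. By Chernoff's inequality and $K/\log n\to\infty$, with probability tending to one every ball of radius $ar$ centered at a sample point contains between $c_1a^dK/2$ and $2c_2a^dK$ other sample points. Use this for $a_1$ and $a_2$ with $2c_2a_1^d<1$ and $c_1a_2^d>2$.

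Every edge then has length at most $a_2r$, which bounds the degrees from above. Points within distance $a_1r$ are each among the $K$ nearest neighbors of the other. There are thus at least $c_1a_1^dnK/4$ mutual pairs, and $|E|$ equals $nK$ minus the number of mutual pairs.

(ii) Divide $[0,1]^d$ into equal cubes with side of order $r$, small enough that the preimage of two neighboring cubes has diameter below $a_1r$. The preimage of a cube contains a ball with radius of order $r$ and is contained in one. Chernoff's inequality gives the cell sizes.

(iii) Given $\delta$, let $v$ be the vector of its cell averages, $\bar v$ the mean of $v$, and $j(i)$ the cell of $i$. Let $\tilde g$ be the vector of cell sums of $g$, and $D$ the incidence matrix of the grid. Then
$$g^\top\delta=\sum_ig_i(\delta_i-v_{j(i)})+\tilde g^\top D^\dagger Dv+\bar v\sum_ig_i.$$
Averaging over the edges supplied by (ii) gives
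$$\sum_i|\delta_i-v_{j(i)}|\le\frac CK\mathrm{TV}(\delta),\qquad\|Dv\|_1\le\frac C{K^2}\mathrm{TV}(\delta).$$
The cell sizes give $|\bar v|\le C\|\delta\|_2/\sqrt n$.

For $d\ge2$, the columns of the pseudoinverse $D^\dagger$ have Euclidean norm at most $C\sqrt{\log n}$ (Hütter and Rigollet, 2016). So outside an event of probability $n^{-2}$,
$$\|g\|_\infty\le C\sqrt{\log n},\qquad\|(D^\dagger)^\top\tilde g\|_\infty\le C\sqrt K\log n.$$
As $K\ge\log n$, it follows that for all $\delta$,
$$2g^\top\delta\le\lambda_1\mathrm{TV}(\delta)+2U\|\delta\|_2,\qquad U=Cn^{-1/2}\Big|\sum_ig_i\Big|.$$
Now use $\mathrm{TV}(\theta^*+\delta)-\mathrm{TV}(\theta^*)\ge\mathrm{TV}(\delta)-2\mathrm{TV}(\theta^*)$. The supremum defining $\Gamma(\lambda_1)$ exceeds $2\lambda_1\mathrm{TV}(\theta^*)$ by at most $U^2$ outside the exceptional event, and by at most $\|g\|_2^2$ on it. Both contributions have bounded expectation. $\square$

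*Proof of Corollary 6.* Part (a) follows from Theorem 5, Lemma 14(iii) and Assumption 4.

For (b), let $m$ be the length of the shortest piece. It suffices to show $\Gamma^*\le C(n/m)\log^2n$, which is trivial for $m=1$. For $m\ge2$, cut the pieces into intervals with lengths in $[m,2m)$, and cut each interval into two halves. There are at most $2n/m$ halves, each of some length $l\in[m/3,m]$. Number each half from its outer end, and write $\nabla_j=|\delta_{j+1}-\delta_j|$. Then
$$\mathrm{TV}(\theta^*+\delta)-\mathrm{TV}(\theta^*)\ge\sum_{\text{halves}}\Big(\sum_{j<l}\nabla_j-|\delta_1|\Big).$$

We now work on one half. Summation by parts with the weights $1-\sqrt{j/l}$, which we borrow from Ortelli and van de Geer (2019), gives
$$\sum_{j<l}\nabla_j-|\delta_1|\ge\sum_{j<l}\sqrt{j/l}\,\nabla_j-\sqrt{\log(el)/l}\,\|\delta\|_2.$$
With probability at least $1-2n^{-6}$, the sum of $g$ over every interval $I$ of the chain is at most $4\sqrt{|I|\log n}$ in absolute value. Center $g$ on each block $[2^r,2^{r+1})\cap[1,l]$ and sum by parts within the block. This gives
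$$g^\top\delta\le C\log n\,\|\delta\|_2+8\sum_{j<l}\sqrt{j\log n}\,\nabla_j.$$
For $\lambda=16\sqrt{m\log n}$, each half therefore contributes at most $C\log n\|\delta\|_2-\|\delta\|_2^2\le C\log^2n$ to the supremum defining $\Gamma(\lambda)$. On the exceptional event the whole supremum is at most $(\|g\|_2+\lambda\sqrt n)^2$, which contributes $O(1)$ to the expectation. $\square$

## Appendix E. Theorem 7

*Proof.* We work on the event of Lemma 14, and first show that all the candidate fits are bounded.

Let $\zeta=(\gamma-\max\{\tau,1-\tau\})/2$. Choose a constant $T'\ge T$ so large that every vertex has in expectation at most $\zeta K/2$ neighbors with $|y_j|>T'$. By Chernoff's inequality, with probability tending to one no vertex has more than $\zeta K$ such neighbors.

Let $S\ne\emptyset$ and $k=|S\cap O_{T'}|$. There are at least $Kk$ ordered adjacent pairs $(i,j)$ with $i\in S\cap O_{T'}$. At most $\zeta K|S|$ of them have $j\in S$. Hence $|\partial S|\ge K(k-\zeta|S|)$, and for $\lambda\ge\gamma/K$,
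$$H_{T',\lambda}(S)\ge(1-\tau)|S|-k+\gamma k-\zeta|S|\ge(\gamma-\tau-\zeta)|S|>0.$$
So $S_{T'}(\lambda)=\emptyset$. With the symmetric argument, $\|\hat\theta_\lambda\|_\infty\le T'$ for all $\lambda\ge\gamma/K$.

For these $\lambda$ we have $W_\lambda\le T'N_\lambda$ and $\|\hat\theta_\lambda-\theta^*\|_2\le2T'\|\bar\delta_\lambda\|_2$. By (6) and (8), for large $n$,
$$\mathcal C(\lambda)\ge c\|\hat\theta_\lambda-\theta^*\|_2^2-C\log n.$$
The value $\lambda_0=\sqrt{2\pi}\,\lambda_1$ is at least $\gamma/K$, so $\mathcal C(\tilde\lambda)\le\mathcal C(\lambda_0)$. Lemmas 12 and 14(iii) and Assumption 4 give
$$[\mathcal C(\lambda_0)]_+=O_{\mathbb P}\{n^{1-1/d}\mathrm{poly}(\log n)\},\tag{11}$$
which completes the proof. $\square$

## Appendix F. Theorem 8

### F.1 Auxiliary Lemmas

In this subsection the hypotheses of Theorem 8(a) hold, and we work on the event of Lemma 14. Fix $c_*<1/2$ with $tp(t)\le c_*$ for large $t$. Fix $\gamma\in(1/2,1]$ such that
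$$\beta=\tfrac12-\gamma(1-c_0)>0.$$
The first lemma shows that small tuning parameters produce linearly many pieces. The second bounds what these pieces gain from outliers.

**Lemma 15.** *With probability tending to one, $\nu_\lambda\ge cn$ for all $\lambda<\gamma/K$.*

*Proof.* The variables $\xi_i=\mathrm{sign}(y_i-\theta_i^*)$ are independent Rademacher variables. For a constant $\alpha\in(0,1]$, let $\theta^\circ=\theta^*+\alpha\xi\in[-T,T]^n$. Then
$$\hat M(\theta^\circ)\le-\frac{\alpha n}2+\alpha\,\#\{i:|y_i-\theta_i^*|<\alpha\}\le-\frac{\alpha n}2+2\overline f\alpha^2n+o_{\mathbb P}(n).$$
The variables $|\xi_i-\xi_j|$ for $\{i,j\}\in E$ are pairwise independent, with mean one and variance one. Hence $\mathrm{TV}(\xi)\le(1-c_0)nK+o_{\mathbb P}(n)$. Also $\mathrm{TV}(\theta^*)=o_{\mathbb P}(n)$.

By Lemma 10(ii), uniformly in $\lambda<\gamma/K$,
$$\hat M(\bar\theta_\lambda)\le\hat M(\theta^\circ)+\frac\gamma K\mathrm{TV}(\theta^\circ)\le-\alpha(\beta-2\overline f\alpha)n+o_{\mathbb P}(n).$$
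Take $\alpha<\beta/(2\overline f)$ and apply the first bound in (6). $\square$

**Lemma 16.** *Uniformly in $\lambda>0$, $W_\lambda\le\frac{c_*}2\nu_\lambda\log n+o_{\mathbb P}(n\log n)$.*

*Proof.* Let $\lambda\notin\mathcal K$ and $\mathcal F_\lambda=\{i:\lambda\deg(i)<1/2\}$. Every $i\in\mathcal F_\lambda$ is interpolated, since otherwise moving its fitted value toward $y_i$ would lower the objective. So $|\mathcal F_\lambda|\le\nu_\lambda$. Because $\lambda\notin\mathcal K$, every other vertex has $\lambda\deg(i)>1/2$.

Call $i\in O_t$ *isolated* if no other element of $O_t$ lies within graph distance two of it. Let $R_t$ be the number of elements of $O_t$ that are not isolated.

An isolated $i\in S_t(\lambda)\setminus\mathcal F_\lambda$ has a neighbor in $S_t(\lambda)$. Otherwise, removing $i$ would change $H_{t,\lambda}$ by $1/2-\lambda\deg(i)<0$. This neighbor is outside $O_t$, and different isolated vertices have different neighbors. Therefore
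$$|S_t(\lambda)\cap O_t|-|S_t(\lambda)\setminus O_t|\le|\mathcal F_\lambda\cap O_t|+R_t.$$
The integral formula in (9) now gives
$$W_\lambda^+\le\frac12\sum_{i\in\mathcal F_\lambda}(y_i-T)_++\frac12\int_T^\infty R_t\,dt.$$

The last term does not depend on $\lambda$. The degree bound and independence give $\mathbb ER_t\le Cn\min\{t^{-1},K^2t^{-2}\}$, so this term is $O_{\mathbb P}(n\log K)=o_{\mathbb P}(n\log n)$. Adding the lower tail,
$$W_\lambda\le\frac12\sum_{i\in\mathcal F_\lambda}|y_i|+o_{\mathbb P}(n\log n).$$

Let $u=n\log n$. With probability tending to one, $\max_i|y_i|\le u$. Each variable $\min\{|y_i|,u\}$ has mean at most $(c_*+o(1))\log n$ and variance at most $Cu$. When the vertices are ordered by degree, every $\mathcal F_\lambda$ is an initial segment. Kolmogorov's maximal inequality therefore gives, uniformly in $\lambda$,
$$\sum_{i\in\mathcal F_\lambda}|y_i|\le(c_*+o(1))|\mathcal F_\lambda|\log n+O_{\mathbb P}(n\sqrt{\log n}).$$
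The lemma follows from $|\mathcal F_\lambda|\le\nu_\lambda\le n$. $\square$

### F.2 Proof of Theorem 8

*Proof.* (a) Here $\sigma/2=1/4$. By (8) and Lemma 16, uniformly in $\lambda$,
$$\mathcal C(\lambda)\ge\Big(\frac14-\frac{c_*}2\Big)\nu_\lambda\log n-o_{\mathbb P}(n\log n).$$
By Lemma 15, with probability tending to one $\mathcal C(\lambda)\ge cn\log n$ for all $\lambda<\gamma/K$. Comparing with (11) shows that, with probability tending to one, every minimizer of (2) satisfies $\hat\lambda\ge\gamma/K$. Theorem 7 now applies.

(b) For $\lambda<1/(2n)$ we have $\hat\theta_\lambda=y$ and $\mathrm{BIC}(\lambda)=n\log n$. At the median, $(2/\sigma)L(\theta)=2\|y-\theta\|_1$. Hence
$$\|y-\hat\theta_{\hat\lambda}\|_1\le\tfrac12n\log n.$$
By the tail assumption there is $\zeta>0$ such that $\sum_i\min\{|y_i|,n\}$ has mean $\mu_n\ge(1/2+2\zeta)n\log n$ for large $n$. Its variance is at most $n\mu_n=o(\mu_n^2)$. So $\|y\|_1\ge(1/2+\zeta)n\log n$ with probability tending to one. On this event,
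$$\Delta_n^2(\hat\theta_{\hat\lambda}-\theta^*)\ge\frac1n\|\hat\theta_{\hat\lambda}-\theta^*\|_1-1\ge\zeta\log n-B-1.\qquad\square$$

## References

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision*, 84, 2009.

S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

A. Chaudhuri and S. Chatterjee. A cross validation framework for signal denoising with applications to trend filtering, dyadic CART and beyond. arXiv:2201.02654, 2022.

X. Gao. Estimation and selection properties of the LAD fused lasso signal approximator. arXiv:2105.00045, 2021.

D. Ghoshal and S. Chatterjee. An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237, 2026.

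A. Guntuboyina, D. Lieu, S. Chatterjee and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Annals of Statistics*, 48, 2020.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *Conference on Learning Theory*, 2016.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

R. Koenker, P. Ng and S. Portnoy. Quantile smoothing splines. *Biometrika*, 81, 1994.

E. R. Lee, H. Noh and B. U. Park. Model selection via Bayesian information criterion for quantile regression models. *Journal of the American Statistical Association*, 109, 2014.

Y. Li and J. Zhu. $L_1$-norm quantile regression. *Journal of Computational and Graphical Statistics*, 17, 2008.

O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. arXiv:2007.07472, 2020.

O. H. Madrid Padilla, J. Sharpnack, Y. Chen and D. Witten. Adaptive nonparametric regression with the $K$-nearest neighbour fused lasso. *Biometrika*, 107, 2020.

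R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

F. Ortelli and S. van de Geer. Prediction bounds for higher order total variation regularized least squares. arXiv:1904.10871, 2019.

S. S. Ye and O. H. Madrid Padilla. Non-parametric quantile regression via the K-NN fused lasso. *Journal of Machine Learning Research*, 22, 2021. arXiv:2012.01758.

T. Zhang and S. Chatterjee. Element-wise estimation error of generalized fused lasso. arXiv:2203.04369, 2022.
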